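# The Cost of Few Cache Allocations in Delivering Correlated Contents over a Gaussian Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delivery of $N$ correlated files over a Gaussian broadcast channel (BC) to $K$ users with equal caches is considered, in the model of Yang, Hassanzadeh, Gündüz and Erkip. The files consist of independent subfiles, and the subfiles shared by the same number of files have equal length and form a sublibrary. In their scheme, all users divide their caches among the sublibraries in the same way. The cost of this choice is determined, together with that of allowing only $q$ different divisions. For every fixed $q$, the worst-case loss in minimum energy, and in delivery time at equal power, is a factor of order
$$\min\{\Delta^{1/(2q)},\ K^{1/(3q)},\ N^{1/(6q-2)}\},$$
where $\Delta$ bounds the ratio of the largest power gain to the smallest. The lower bound allows coded placement and arbitrary delivery, and uses only $q+1$ nonempty sublibraries. The upper bound is attained by uncoded placement and superposition coding. If at most $q$ sublibraries are nonempty, the loss is at most $60q^3$.

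## I. Introduction

Coded caching uses the contents stored at the receivers to serve different requests with one transmission [3]. When the files overlap, a cached bit can also belong to several files, so the designer must decide how much memory to spend on widely shared data and how much on rare data. Over a wireless channel, the best decision may differ between weak and strong users.

Correlated files are studied over an error-free link in [4]–[6], and [6] obtains optimal loads under uncoded placement for a single sublibrary in several regimes. Transmit power over a cache-aided Gaussian BC is studied in [7] for independent files. The two settings are combined in [1], which proposes a superposition scheme and optimizes one cache allocation vector shared by all the users. Its lower bound assumes uncoded placement and vanishes once a cache can hold one file. The journal version [2] adds a scheme with coded placement for small caches.

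For independent files, treating equal caches alike loses little. User-symmetric placement attains the optimal high-SNR delivery time within a constant factor [8], which is reduced to 2.01 in [9]. A related result for general networks, within a restricted class of schemes, is given in [10]. The gains from unequal cache *sizes* are studied in [11].

In this paper the cache sizes stay equal, and we ask how far the scheme of [1] can be improved by letting the allocation depend on the user. With only two sublibraries, every code with a common allocation can be forced to spend $\Omega(K^{1/3})$ times the minimum energy, and the exponent $1/3$ is the largest possible. We determine the corresponding law for every fixed number $q$ of allocations. We also find where the loss disappears: over libraries with $s$ nonempty sublibraries, it is bounded if and only if $q\ge s$. All comparisons are with the best code of any kind.

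*Notations:* We write $[i:j]=\{i,\dots,j\}$, $[j]=[1:j]$ and $Z_{[j]}=(Z_1,\dots,Z_j)$. Logarithms have base 2, and vectors are compared componentwise. The constants in $O(\cdot)$ are absolute.

## II. System Model

For each nonempty $\mathcal S\subseteq[N]$, the server holds an independent uniform subfile $\overline W_{\mathcal S}$ of $nR_{|\mathcal S|}$ bits. File $i$ is $W_i=\{\overline W_{\mathcal S}:i\in\mathcal S\}$, and sublibrary $\ell$ is $L_\ell=\{\overline W_{\mathcal S}:|\mathcal S|=\ell\}$. Put
$$B_\ell=\binom N\ell R_\ell,\qquad p_\ell=\frac{\ell}{N},\qquad L_{>\ell}=(L_{\ell+1},\dots,L_N).$$
Thus $L_\ell$ has rate $B_\ell$ and contributes rate $p_\ell B_\ell$ to each file. Rounding of lengths affects $o(n)$ bits and is ignored.

In the placement phase, user $k\in[K]$ stores an arbitrary function $Z_k$ of the library, of at most $nM$ bits. We assume $M<\sum_\ell B_\ell$. In the delivery phase, the demand vector $\mathbf d\in[N]^K$ is revealed to everyone. The server sends a codeword $X$ of length $bn$ and average power at most $P$. We call $b>0$ the *duration*; in [1] it equals 1.

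User $k$ must recover $W_{d_k}$ from $Z_k$ and its output $Y_k$, which is $h_kX$ plus white Gaussian noise of unit variance. The gains are known in both phases and satisfy
$$0<h_1^2\le\dots\le h_K^2\le\Delta h_1^2 .$$
A power is *achievable* if the error probability can be made to vanish for every $\mathbf d$ as $n\to\infty$.

**Definition 1.** The *allocation* of user $k$ is the vector with entries
$$m_{k,\ell}=\tfrac1n I(Z_k;L_\ell\mid L_{>\ell}),\qquad \ell\in[N].$$
A *$q$-allocation code* is a code in which at most $q$ distinct allocations occur. The infimum of the powers achievable by such codes is $P_q^*(M,b)$. The unrestricted optimum is $P^*(M,b)=P_K^*(M,b)$.

Under uncoded placement, $nm_{k,\ell}$ is the number of bits of $L_\ell$ in cache $k$. The scheme of [1] has $m_{k,\ell}=\pi_\ell M$ for all $k$, so it is a 1-allocation code. The definition restricts only amounts. The stored contents may be coded, and may depend on the user and on all the gains.

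**Definition 2.** The *time penalty* and the *energy penalty* of $q$ allocations are, respectively,
$$\inf\{b:P_q^*(M,b)\le P^*(M,1)\}\qquad\text{and}\qquad\frac{\inf_b\, bP_q^*(M,b)}{\inf_b\, bP^*(M,b)} .$$

Both penalties are at least 1. We will use the following classical result.

**Proposition 1** ([14]; see also [2, Prop. 1]). For duration $b$ and power $P$, the capacity region $\mathcal C$, normalized by $n$, consists of the vectors $\boldsymbol\rho\ge0$ with
$$\rho_k\le\frac b2\log\frac{1+h_k^2u_{k-1}}{1+h_k^2u_k},\qquad k\in[K],\tag{1}$$
for some $P=u_0\ge u_1\ge\dots\ge u_K\ge0$. Equivalently,
$$\sum_{k=1}^K\frac{2^{2\rho_k/b}-1}{h_k^2}\prod_{j<k}2^{2\rho_j/b}\le P.\tag{2}$$
The region is compact and convex. It is achieved by superposition coding, in which user $k$ decodes the messages addressed to users $1,\dots,k$.

Write $C_k=\frac b2\log(1+h_k^2P)$. Every $\boldsymbol\rho\in\mathcal C$ satisfies $\rho_1+\dots+\rho_k\le C_k$. Also,
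$$C_k\le \frac{h_k^2\,bP}{2\ln2},\qquad C_K\le\Delta C_1.\tag{3}$$

## III. Main Results

Let
$$\Gamma_q=\min\{\Delta^{1/(2q)},\ K^{1/(3q)},\ N^{1/(6q-2)}\}.$$

### A. Lower Bound on $P_q^*(M,b)$

**Theorem 1.** Let $q,K,N,\Delta$ satisfy $\Gamma_q\ge2$. There are gains, a cache size and a library with $q+1$ nonempty sublibraries such that, for every $b>0$,
$$b\,P_q^*(M,b)\ \ge\ \frac{\Gamma_q}{80(q+1)}\,P_{q+1}^*(M,1).$$

Taking $q=b=1$ shows that the power of the scheme of [1] can be reduced by a factor $\Omega(\min\{\Delta^{1/2},K^{1/3},N^{1/4}\})$. Neither a better delivery nor coded placement recovers this factor while the allocation remains common.

### B. Upper Bounds on $P_q^*(M,b)$

Both upper bounds use uncoded placement and superposition coding.

**Theorem 2.** There is an absolute constant $c$ such that, for every system of Section II and all $q$ and $b$,
$$P_q^*(M,\ cq^2\Gamma_q\,b)\le P^*(M,b).$$

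**Theorem 3.** If at most $s$ sublibraries are nonempty, then for all $b$,
$$P_s^*(M,\ 60s^3b)\le P^*(M,b).$$

Since $P^*\le P_{q+1}^*$, the three theorems give the following.

**Corollary 1.** These statements hold for each of the two penalties.

1. Its supremum over the systems with given $K,N,\Delta$ lies between $\Gamma_q/(80(q+1))$ and $cq^2\Gamma_q$.
2. Its supremum over all systems with $s$ nonempty sublibraries is finite if and only if $q\ge s$.

*Remark 1.* The number $q$ also measures channel knowledge during placement. Suppose the users form $q$ groups, and one placement must support power $P$ under every permutation of the gains within the groups. Split each subfile into equal parts, one for each such permutation. Apply the correspondingly permuted placement to each part, and deliver the parts in turn. This gives a $q$-allocation code with the same power and duration, so Theorem 1 applies. Conversely, the placement below needs only the sorted list of gains and the group of each user.

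## IV. Superposition Coding with Several Allocations

### A. Motivating Example

Fix an integer $g\ge2$, and let $K=g^3$ and $N=g^4$. Each file has a private subfile of rate $\varepsilon$ and a common-to-all subfile of rate $M=\varepsilon g^2$. This is the type of library used in Fig. 1 of [1]. User 1 has power gain 1, and all other users have power gain $g^2$. We measure energy by $E=bP/(2\ln2)$.

∘ **Two allocations:** User 1 caches the common subfile and then needs rate $\varepsilon$. The others cache a fraction $g^{-2}$ of every private subfile. They need the common subfile and one coded multicast message, each of rate at most $\varepsilon g^2$. As $b\to\infty$, (2) gives energy at most $3\varepsilon$.

∘ **One allocation:** Suppose every user gives up rate $y$ of the common subfile. User 1 must then receive it, so $y\le E$. The $g^3$ caches and $g$ suitable transmissions reveal all the private subfiles, so $\varepsilon g^4\le g^3y+g\cdot g^2E$. Hence $E\ge\varepsilon g/2$.

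The ratio is at least $K^{1/3}/6$, which is 2.2 dB for $K=10^3$ and 12.2 dB for $K=10^6$. Section V makes this argument precise and repeats the conflict at $q$ scales.

### B. Proposed Scheme

*1) Placement Phase:* The users are divided into intervals, called *classes*. Each class is assigned a *feasible* vector $\boldsymbol\mu\in[0,1]^N$, meaning that $\sum_\ell B_\ell\mu_\ell\le M$. A class of $K'$ users applies the placement of [3], with parameter $t=K'\mu_\ell$, to every subfile of $L_\ell$. Non-integer $t$ is handled by memory-sharing between $\lfloor t\rfloor$ and $\lfloor t\rfloor+1$. All members of a class have the same allocation. With one class, this is the placement of [1].

*2) Delivery Phase:* Sublibrary $L_\ell$ can be delivered to a class in three ways.

- *Unicast* serves one member at rate $p_\ell B_\ell(1-\mu_\ell)$.
- *Coded multicast* serves the whole class at rate at most $p_\ell B_\ell(1-\mu_\ell)/\mu_\ell$. The delivery of [3] does not require independent files, and has load $(K'-t')/(t'+1)$ for an integer parameter $t'$. Both values of $t'$ satisfy $t'+1>t$, and their weighted mean is $t$.
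- *Broadcast* serves the whole class at rate $B_\ell(1-\mu_\ell)$, by sending the parity symbols of a systematic MDS code for $L_\ell$.

For every positive integer $k$, define
$$T_k(\boldsymbol\mu)=\sum_\ell\frac{p_\ell B_\ell(1-\mu_\ell)}{\mu_\ell+\max\{p_\ell,1/k\}},\qquad F(\boldsymbol\mu)=\sum_\ell p_\ell B_\ell(1-\mu_\ell).$$

**Lemma 1.** A class can be served so that, for every $k$, the messages addressed to its $k$ weakest members have total rate at most $4T_k(\boldsymbol\mu)$.

*Proof.* For each $\ell$, put $x=1/\max\{\mu_\ell,p_\ell\}$. Unicast to the first $\lfloor x\rfloor$ members. Address the cheaper of coded multicast and broadcast, of rate at most $xp_\ell B_\ell(1-\mu_\ell)$, to the next member. All stronger members decode it too. The first $k$ members are sent rate at most $2\min\{k,x\}\,p_\ell B_\ell(1-\mu_\ell)$, and $\min\{k,x\}\le2/(\mu_\ell+\max\{p_\ell,1/k\})$. ∎

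Directly from the definitions, $T_k$ is nondecreasing in $k$, $T_k/k$ is nonincreasing, $T_k\le T_N$, and $F\le2T_k$. The next lemma lets one vector imitate several others.

**Lemma 2.** If $\boldsymbol\mu,\boldsymbol\nu\in[0,1]^N$ and $\boldsymbol\mu\ge w\boldsymbol\nu$ with $0<w\le1$, then
$$T_k(\boldsymbol\mu)\le\frac{T_k(\boldsymbol\nu)+F(\boldsymbol\mu)}{w}.$$
The inequality holds term by term in $\ell$.

*Proof.* For $\theta>0$ we have $\mu+\theta\ge w(\nu+\theta)$ and $\frac1{\nu+\theta}\le\frac{1-\nu}{\nu+\theta}+1$. Therefore $\frac{1-\mu}{\mu+\theta}\le\frac1w\left(\frac{1-\nu}{\nu+\theta}+1-\mu\right)$. ∎

## V. Proof of the Lower Bound

Here and in Section VI, given a sequence of codes with vanishing error, we pass to a subsequence along which the finitely many information quantities that we use, divided by $n$, converge. The symbols $H$, $I$ and $m_{k,\ell}$ denote these limits. Taking limits does not increase the number of distinct allocations.

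User $k$ can simulate the output of any weaker user. Hence Fano's inequality and the power constraint give, for every $\mathbf d$,
$$H(W_{d_j}\mid Z_j,Y_k)=0\quad(j\le k),\qquad I(W_{[N]};Y_k)\le C_k.\tag{4}$$

*The system.* Let $g=\lfloor\Gamma_q\rfloor$, so that $g\ge2$ and $g\ge2\Gamma_q/3$. Put $\varepsilon=g^{-2q}/14$. Tier 0 consists of user 1. For $j\in[q]$, tier $j$ consists of the users in $[g^{3j-3}+1:g^{3j}]$, and any remaining users join tier $q$. The power gain in tier $j$ is $g^{2j}$.

The nonempty sublibraries are given by
$$B_N=M=2\varepsilon g^{2q},\qquad B_{\ell_j}=\varepsilon g^{5j-1},\quad \ell_j=\lfloor N/g^{6j-2}\rfloor,\quad j\in[q].$$
Since $N\ge g^{6q-2}$, these indices are positive and distinct, and
$$\tfrac12g^{2-6j}<p_{\ell_j}\le g^{2-6j},\qquad p_{\ell_j}B_{\ell_j}\le\varepsilon g^{1-j}.$$

*A code with $q+1$ allocations.* Each tier is a class. For $1\le j\le i$, tier $i$ caches the fraction $g^{1-3j}$ of $L_{\ell_j}$, which takes memory $\varepsilon g^{2j}$. These amounts sum to at most $\frac43\varepsilon g^{2i}\le M$. The rest of the cache holds part of $L_N$. Tier $i$ is sent

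- the missing part of $L_N$, at rate at most $\frac43\varepsilon g^{2i}$;
- each $L_{\ell_j}$ with $j\le i$ by coded multicast, at rate at most $\varepsilon g^{2j}$;
- the $L_{\ell_j}$ with $j>i$ by unicast, at total rate at most $g^{3i}\sum_{j>i}\varepsilon g^{1-j}\le2\varepsilon g^{2i}$.

The rate for tier $i$ is therefore below $5\varepsilon g^{2i}$, and the sum over all tiers is below $1/2$. Using $e^x-1\le xe^x$ in (2), we obtain
$$P_{q+1}^*(M,1)\le20(q+1)\,\varepsilon\ln2.\tag{5}$$

*Codes with $q$ allocations.* Consider such codes with power $P$ and duration $b$, and put $E=bP/(2\ln2)$. By (3), $C_k\le g^{2j}E$ in tier $j$. Let
$$y_k=H(L_N\mid Z_k)=M-m_{k,N}.$$
Every file contains $L_N$, so (4) gives $y_k\le C_k$. Moreover, $H(Z_k\mid L_N)=H(Z_k)-m_{k,N}\le y_k$.

The $q+1$ numbers $\bar y_j=\max_{k\le g^{3j}}y_k$, $j\in[0:q]$, are nondecreasing and take at most $q$ values. Hence for some $j\in[q]$,
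$$\bar y_j=\bar y_{j-1}\le g^{2j-2}E.$$

Let $r=g^{6j-2}\le N$. Choose $g^{3j-2}$ demand vectors in which the first $g^{3j}$ users together request all of $W_{[r]}$. By (4), these files are determined by those users' caches and by the corresponding $g^{3j-2}$ outputs of user $g^{3j}$, taken with independent noises. Thus
$$H(W_{[r]}\mid L_N)\le g^{3j}\bar y_j+g^{3j-2}g^{2j}E\le2g^{5j-2}E.$$

The fraction of the subfiles of $L_{\ell_j}$ that belong to none of these files is
$$\binom{N-\ell_j}{r}\Big/\binom Nr\le(1-p_{\ell_j})^r\le e^{-1/2}<\tfrac58 .$$
So $H(W_{[r]}\mid L_N)\ge\frac38\varepsilon g^{5j-1}$, and therefore
$$E\ge\tfrac3{16}\,\varepsilon g.\tag{6}$$
It follows that $bP\ge\frac38\varepsilon g\ln2\ge\frac14\varepsilon\Gamma_q\ln2$. Comparison with (5) proves Theorem 1. ∎

*Remark 2.* The loss also occurs at high SNR. Drop the constraint $\Delta$, take any $\varepsilon\ge1$, put $x_j=\varepsilon g^{2j}$, and give tier $j$ the power gain $2^{2x_j}-1$. At $P=1$, the argument above applies with $E=b\varepsilon$, so $q$ allocations need duration at least $3g/16$.

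With $q+1$ allocations, duration 28 suffices. The total rate up to tier $j$ is below $7x_j$, so the left side of (2) is at most $\sum_j2^{x_j/2}/(2^{2x_j}-1)\le\sum_j2^{-x_j}<1$. Hence a bounded loss in delivery time over all libraries and gains requires $q=\Omega(\log\min\{K,N\})$.

## VI. Proofs of the Upper Bounds

Fix an arbitrary sequence of codes that achieves power $P$ with duration $b$. Say that a collection of messages with rate vector $\boldsymbol\rho$ *costs at most* $\beta$ if $\boldsymbol\rho\in\beta\mathcal C$. Costs add because $\mathcal C$ is convex, and a message of rate $\rho$ addressed to user $k$ costs at most $\rho/C_k$. Messages whose total cost is below $\beta$ can be delivered with power $P$ and duration $\beta b$. It therefore suffices to bound the cost of the scheme of Section IV.

### A. Constraints on an Arbitrary Code

For any function $U$ of the library,
$$\frac1N\sum_{i=1}^NH(W_i\mid U)\ge\sum_\ell p_\ell\,H(L_\ell\mid L_{>\ell},U).\tag{7}$$
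This follows from the usual proof of Shearer's inequality. List the subfiles in order of nonincreasing $|\mathcal S|$, expand each $H(W_i\mid U)$ by the chain rule, and condition each term on all earlier subfiles. A subfile of $L_\ell$ occurs in $\ell$ of the $N$ expansions.

The next lemma combines the successive decoding argument of [13] with the idea, due to [12], of using a different number of caches for each part of a library.

**Lemma 3.** For every $k\in[K]$, some feasible $\boldsymbol\nu$ satisfies $T_k(\boldsymbol\nu)\le32C_k$.

*Proof.* Order users $1,\dots,k$ uniformly at random as $J_1,\dots,J_k$, and give them independent uniform demands $D_1,\dots,D_k$. The other users request file 1. All entropies in this proof are averaged over these choices. Put
$$A_i=(Z_{J_i},W_{D_i}),\qquad f_i=H(W_{D_i}\mid A_{[i-1]},Z_{J_i}).$$
By (4), $f_i\le I(A_i;Y_k\mid A_{[i-1]})$, so $\sum_if_i\le C_k$. Define
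$$G_\ell(t)=H(A_{[t]}\mid L_{>\ell}),\qquad e_\ell(t)=H(L_\ell\mid L_{>\ell},A_{[t]})=B_\ell-G_\ell(t)+G_{\ell-1}(t).$$
Then $G_0=0$ and $G_N(t)\le tM+C_k$. The $A_i$ are exchangeable, so $G_\ell$ has nonincreasing increments and $G_\ell(t)/t$ is nonincreasing.

Take integers $k\ge t_1\ge\dots\ge t_N\ge1$. By (7), $f_i\ge\sum_\ell p_\ell e_\ell(i)$. Since $e_\ell$ is nonincreasing,
$$\sum_\ell p_\ell t_\ell\,e_\ell(t_\ell)\le C_k.\tag{8}$$
For $\ell\ge2$ we have $G_{\ell-1}(t_\ell)/t_\ell\ge G_{\ell-1}(t_{\ell-1})/t_{\ell-1}$. Telescoping gives
$$\sum_\ell\frac{B_\ell-e_\ell(t_\ell)}{t_\ell}\le\frac{G_N(t_N)}{t_N}\le M+\frac{C_k}{t_N}.\tag{9}$$

For $0<\lambda\le k$, choose $t_\ell=\min\{k,\lceil\max\{\lambda,\sqrt{\lambda/p_\ell}\}\rceil\}$. Then $t_N\ge\lambda$. Using $\lceil x\rceil\le\max\{1,2x\}$, both $p_\ell t_\ell$ and $\lambda/t_\ell$ are at least
$$\psi_\ell(\lambda)=\min\{\lambda,\ \tfrac12,\ \tfrac12kp_\ell,\ \tfrac12\sqrt{\lambda p_\ell}\}.$$
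Adding $\lambda$ times (9) to (8) yields
$$\sum_\ell B_\ell\psi_\ell(\lambda)-\lambda M\le2C_k.\tag{10}$$
For $\lambda\ge k$, $\psi_\ell(\lambda)=\frac12\min\{1,kp_\ell\}$ does not depend on $\lambda$. So (10) holds for all $\lambda\ge0$.

The function $T_k$ is convex on $[0,1]^N$. By the minimax theorem, its minimum over the feasible vectors equals
$$\sup_{\lambda\ge0}\left[\sum_\ell B_\ell\min_{0\le\nu\le1}\left(\frac{p_\ell(1-\nu)}{\nu+\max\{p_\ell,1/k\}}+16\lambda\nu\right)-16\lambda M\right].$$
The choices $\nu=1$, $\nu=0$ and $\nu=\min\{1,\sqrt{p_\ell/(16\lambda)}\}$ bound the inner minimum by $16\lambda$, $\min\{1,kp_\ell\}$ and $8\sqrt{\lambda p_\ell}$, respectively. It is thus at most $16\psi_\ell(\lambda)$, and (10) completes the proof. ∎

We also need Bergmans' converse [14], in a form similar to those in [11] and [2, Lemma 1].

**Lemma 4.** For any $\mathbf d$ and any function $U$ of the library, the vector with entries $r_k=H(W_{d_k}\mid U,Z_{[k]},W_{d_1},\dots,W_{d_{k-1}})$ lies in $\mathcal C$.

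*Proof.* Put $Q_k=(U,Z_{[k]},W_{d_1},\dots,W_{d_k})$. By (4), $r_k\le I(Q_k;Y_k\mid Q_{k-1})$. At finite $n$, let $u_0=P$ and define $u_k\ge0$ through the differential entropy
$$\mathsf h(Y_k/h_k\mid Q_k)=\tfrac{bn}2\log\big(2\pi e(u_k+h_k^{-2})\big).$$
Then
$$\mathsf h(Y_k/h_k\mid Q_{k-1})\le\tfrac{bn}2\log\big(2\pi e(u_{k-1}+h_k^{-2})\big).$$
For $k=1$, this follows from the power constraint. For $k>1$, it follows from the conditional entropy power inequality, because $Y_{k-1}/h_{k-1}$ is distributed as $Y_k/h_k$ plus independent noise of variance $h_{k-1}^{-2}-h_k^{-2}$. Hence $u_k\le u_{k-1}$, and subtraction gives (1). Since $\mathcal C$ is closed, the limit lies in $\mathcal C$. ∎

### B. Proof of Theorem 2

Let $g=2^J$ be the least power of two that exceeds $\Gamma_q$, so that $2\le g\le2\Gamma_q$. We form the classes one at a time, starting from user 1.

*1) The vector of a class:* Suppose the class starts at user $a$, and put $v=32C_a$. For $j\ge0$, let $\kappa_j$ be the last user with $C_{\kappa_j}\le4^jC_a$. Lemma 3 provides feasible vectors $\boldsymbol\nu^j$ with
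$$T_{\kappa_j}(\boldsymbol\nu^j)\le4^jv,\qquad\text{and hence}\qquad F(\boldsymbol\nu^j)\le2\cdot4^jv.$$
Let $\boldsymbol\omega$ be a feasible vector with $F(\boldsymbol\omega)\le7gv$, to be chosen below. The class uses the feasible vector
$$\boldsymbol\mu=\frac12\,\boldsymbol\omega+\frac12\,\frac{\sum_{j=0}^J2^{-j}\boldsymbol\nu^j}{\sum_{j=0}^J2^{-j}}.$$
Since $F$ is affine, $F(\boldsymbol\mu)\le\frac12(7gv+4gv)\le6gv$. Also $\boldsymbol\mu\ge2^{-j-2}\boldsymbol\nu^j$, so Lemma 2 gives
$$T_{\kappa_j}(\boldsymbol\mu)\le2^{j+2}(4^j+6g)\,v,\qquad j\in[0:J].\tag{11}$$
For $k\ge a$ we have $T_k(\boldsymbol\nu^0)\le(k/a)T_a(\boldsymbol\nu^0)\le(k/a)v$. Hence
$$T_k(\boldsymbol\mu)\le4(k/a+6g)\,v,\qquad k\ge a.\tag{12}$$

Deliver as in Lemma 1. If $[k':k]$ lies in the class and $C_{k'}\ge xC_a$, the messages addressed to these users cost at most
$$128\,T_k(\boldsymbol\mu)/(xv).\tag{13}$$
Apply this to $[\kappa_{j-1}+1:\kappa_j]$ with $x=4^{j-1}$, where $\kappa_{-1}=a-1$. By (11), the users in $[a:\kappa_J]$ cost at most
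$$512\sum_{j=0}^J2^{j+2}(1+6g4^{-j})=O(g).\tag{14}$$

*2) Ordinary classes:* Take $\boldsymbol\omega=\boldsymbol\nu^0$, and end the class at user $\min\{K,\max\{\kappa_J,g^3a\}\}$. Any members beyond $\kappa_J$ cost $O(g)$, by (12) and by (13) with $x=g^2$. So the whole class costs $O(g)$.

The next class, if there is one, starts at a user $a'$ with $a'>g^3a$ and $C_{a'}>g^2C_a$. If $q$ ordinary classes cover all the users, the total cost is $O(qg)$ and we are done.

Otherwise $K>g^{3q}$ and, by (3), $\Delta>g^{2q}$. Since $g>\Gamma_q$, this forces $N<g^{6q-2}$. The $q$th class starts at some $a\ge g^{3q-3}$, so
$$N\le a^2g^4.\tag{15}$$
We extend this class to $[a:K]$ and choose its $\boldsymbol\omega$ differently. By (14), only the users beyond $\kappa_J$ remain to be accounted for. Write $\boldsymbol\nu=\boldsymbol\nu^0$, and recall that $T_a(\boldsymbol\nu)\le v$.

*3) The last class when $M\ge6gv$:* Call $\ell$ *rare* if $p_\ell<1/a$ and $\nu_\ell\le1/(2a)$. A rare index contributes at least $ap_\ell B_\ell/3$ to $T_a(\boldsymbol\nu)$. Since $p_\ell\ge1/N$,
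$$\sum_{\ell\text{ rare}}p_\ell B_\ell\le\frac{3v}a,\qquad\sum_{\ell\text{ rare}}B_\ell\le\frac{3vN}a.\tag{16}$$
Put $\delta=3gv/M\le\frac12$ and
$$\omega_\ell=(1-\delta)\nu_\ell+\frac{\mathbb 1\{\ell\text{ rare}\}}{ag^3}\in[0,1].$$
By (15) and (16), the second term uses memory at most $3gv=\delta M$, so $\boldsymbol\omega$ is feasible. Moreover, $F(\boldsymbol\omega)\le F(\boldsymbol\nu)+\delta M\le4gv$.

By (16), the rare indices contribute at most $3g^3v$ to $T_N(\boldsymbol\omega)$. Any other index has $p_\ell\ge1/a$ or $\nu_\ell>1/(2a)$, so its term in $T_N(\boldsymbol\nu)$ is at most three times its term in $T_a(\boldsymbol\nu)$. By Lemma 2 with $w=\frac12$, these indices contribute at most $2(3v+4gv)$ to $T_N(\boldsymbol\omega)$. Applying Lemma 2 once more,
$$T_K(\boldsymbol\mu)\le T_N(\boldsymbol\mu)\le2\big(T_N(\boldsymbol\omega)+6gv\big)=O(g^3v).$$
By (13) with $x=g^2$, the remaining users cost $O(g)$.

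*4) The last class when $M<6gv$:* Every feasible vector now satisfies
$$F(\boldsymbol\omega)\le F(\mathbf 0)\le F(\boldsymbol\nu)+M\le7gv.$$
Let $r=1+\lceil\log_4N\rceil$, and let $\boldsymbol\omega$ be the average of $\boldsymbol\nu^{J+1},\dots,\boldsymbol\nu^{J+r}$. For $j\in[J+1:J+r]$, Lemma 2 gives $T_{\kappa_j}(\boldsymbol\mu)\le2r(4^j+6g)v$. As $4^j\ge6g$, (13) shows that the users in $[\kappa_{j-1}+1:\kappa_j]$ cost $O(r)$.

The users beyond $\kappa_{J+r}$ have $C_k\ge g^2NC_a$. By (12), $T_K(\boldsymbol\mu)\le T_{\max\{N,a\}}(\boldsymbol\mu)\le4(N+6g)v$, so they cost $O(1)$. Since $N<g^{6q}$, the total for this case is $O(r^2)=O(q^2\log^2g)=O(q^2g)$.

In every case there are at most $q$ classes, and their total cost is $O(q^2\Gamma_q)$. ∎

### C. Proof of Theorem 3

Discard the empty sublibraries. Let $\boldsymbol\gamma$ be the feasible vector that fills the cache in decreasing order of $\ell$. It minimizes $F$. Define the *head* $\mathcal H=\{\ell:\gamma_\ell>\frac12\}$, and let the *tail* $\mathcal T$ consist of the other indices. Every head index exceeds every tail index.

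For the given code, the vector $\boldsymbol\alpha^k=(m_{k,\ell}/B_\ell)_\ell$ is feasible. By (4) and (7),
$$F(\boldsymbol\gamma)\le F(\boldsymbol\alpha^k)\le C_k,\qquad\text{and so}\qquad p_\ell B_\ell\le2C_1\quad(\ell\in\mathcal T).\tag{17}$$
Put
$$z_k=\sum_{\ell\in\mathcal T}m_{k,\ell}=H\big(Z_k\mid(L_\ell)_{\ell\in\mathcal H}\big),\qquad\bar z_k=\max_{j\le k}z_j.$$
For $\ell\in\mathcal T$, let $k_\ell$ be the first user $k$ with $4k\bar z_k\ge B_\ell$. If there is none, put $k_\ell=K+1$.

*1) Placement:* Suppose first that $\mathcal H\ne\emptyset$. Start a class at user 1 and at each $k_\ell\le K$. This gives at most $1+|\mathcal T|\le s$ classes. For the class starting at $a$, pick $j\le a$ with $z_j=\bar z_a$, and set
$$\mu_\ell=\begin{cases}(\gamma_\ell+\alpha^j_\ell)/2,&\ell\in\mathcal H,\\ 1/(8sk_\ell),&\ell\in\mathcal T,\ k_\ell\le a,\\ 0,&\text{otherwise.}\end{cases}$$
The head takes memory at most $M-\bar z_a/2$. Each cached tail sublibrary takes at most $\bar z_{k_\ell}/(2s)\le\bar z_a/(2s)$. Hence $\boldsymbol\mu$ is feasible.

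If $\mathcal H=\emptyset$, use a single class, with $\mu_\ell=1/(8sk_\ell)$ when $k_\ell\le K$ and $\mu_\ell=0$ otherwise. This takes memory at most $\bar z_K/2\le M$.

In both cases, every user $k\ge k_\ell$ caches the fraction $1/(8sk_\ell)$ of the tail sublibrary $L_\ell$.

*2) Delivery of the head:* All head fractions exceed $1/4$. By (17), coded multicast serves the class starting at $a$ at rate at most $2(F(\boldsymbol\gamma)+F(\boldsymbol\alpha^j))\le4C_a$. The head therefore costs at most $4s$ in total.

*3) Delivery of the tail:* Fix $\ell\in\mathcal T$. Apply Lemma 4 with $U$ equal to all the subfiles outside $L_\ell$, and average over uniform $\mathbf d$. By convexity, the averaged vector $\mathbf r$ lies in $\mathcal C$. Given $U$, cache $j$ has entropy at most $z_j$, and a file has entropy $p_\ell B_\ell$. So (7) gives
$$r_k\ge p_\ell\big(B_\ell-k\bar z_k-(k-1)p_\ell B_\ell\big).$$

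Let $k^*\ge0$ be the largest integer with $k^*<k_\ell$ and $(k^*-1)p_\ell\le\frac12$. Then $r_k\ge p_\ell B_\ell/4$ for all $k\le k^*$. Hence unicasting $L_\ell$ to users $1,\dots,k^*$ costs at most 4.

If $k^*<K$, further users remain. Summing the bounds on $r_k$ gives
$$k^*p_\ell B_\ell\le4C_{k^*+1}.\tag{18}$$
There are two cases.

- If $k^*p_\ell>\frac12$, address all of $L_\ell$ to user $k^*+1$. By (18), $B_\ell\le8C_{k^*+1}$, so this costs at most 8.
- Otherwise $k^*+1=k_\ell$. For each class that meets $[k_\ell:K]$, address its coded multicast message to user $k_\ell$. By (17) and (18), each message has rate at most $8s(k^*+1)p_\ell B_\ell\le48sC_{k_\ell}$. Together they cost at most $48s^2$.

The total cost is at most $4s+s(4+48s^2)<60s^3$. ∎

## VII. Conclusions

We have measured what is lost when users with equal caches share a small number of cache allocations in the model of [1]. For one allocation, the worst-case loss in energy and in delivery time is of order $\min\{\Delta^{1/2},K^{1/3},N^{1/4}\}$. The placement of [1], with a suitable allocation and the delivery of Section IV, never loses more than this order, and no code with a common allocation can guarantee less. Each further allocation lowers the exponents, and the loss becomes bounded once there are as many allocations as nonempty sublibraries.

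The upper and lower bounds differ by a factor $O(q^3)$, so they are tight in order only for fixed $q$. The upper bounds compare delivery times at equal power, and energies at unconstrained duration. They do not bound the ratio of powers at equal duration.
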